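# Stationary SOR-Like Methods Need Almost n Real Parameters to Beat the GSOR Factor on Gaussian Augmented Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** SOR-like methods for augmented systems with two, four and five parameters are known to share one optimal convergence factor. We determine, up to a logarithm, how many parameters are needed to lower it on Gaussian problems. We consider all consistent stationary methods that use one product with the $n\times n$ Schur complement per step and whose coefficient matrices depend rationally on $N$ real parameters. The parameters may be optimized for the individual system, with unlimited precision. Suppose that $D$ bounds the state dimension, the degree and the logarithm of the coefficient norms. We prove that if $N\log D=o(n)$, then with probability tending to one no choice of the parameters brings the spectral radius a fixed amount below the two-parameter GSOR factor. A worst-case bound for every positive spectral interval follows. We also prove, with no restriction on $D$, that exactly $n$ parameters are necessary and sufficient to attain spectral radius zero for almost every Schur complement.

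## 1. Introduction

We study the augmented system

$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1.1}$$

in which $A\in\mathbb R^{m\times m}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has full column rank. Such systems come from mixed finite elements, optimal control and constrained optimization [2].

The relaxation methods for (1.1) have acquired more and more parameters: one in the SOR-like method [3], two in the GSOR method [4], and five in the GMPSD method [5]. Our starting point is the four-parameter SSOR-like method of [1],

$$\begin{cases}y_{k+1}=y_k+Q^{-1}B^T(\upsilon x_k-\delta A^{-1}By_k+\delta A^{-1}b)-(\delta+\upsilon)Q^{-1}q,\\ x_{k+1}=(1-\omega)x_k-A^{-1}\{B[(\omega-\gamma)y_k+\gamma y_{k+1}]-\omega b\},\end{cases}\tag{1.2}$$

where $\omega(\delta+\upsilon)\ne0$. Let $Q$ be symmetric positive definite, and let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of $Q^{-1}B^TA^{-1}B$. In [1, 4, 5] the spectral radius is minimized over the parameters, and each time the result is

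$$\rho_{opt}=\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}}.\tag{1.3}$$

This raises the question of how many parameters it takes to do better, when longer recurrences and matrix coefficients are also allowed.

The lower bounds known to us do not answer it.

- The gain-margin bounds [6, 7] concern one parameter choice that must serve a whole spectral interval.
- The bound for $p$-step methods in [8] lets some coefficients depend on the matrix, but it tends to zero as $p$ grows.
- The matrix-vector bounds [9–12] allow no data tuned to the matrix, and they concern at most the first $n$ steps. They do not control a spectral radius, because a nonnormal iteration can have an exponentially large transient.
- Byrnes and Anderson [13] count the gains needed to stabilize a generic plant. This is the closest work in spirit. It concerns static output feedback and plants of unbounded size, and it gives no convergence factor.

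We treat all consistent stationary methods with one Schur complement product per step and rational dependence on $N$ parameters. Assume that the state dimension, the degree and the logarithm of the coefficient norms are polynomial in $n$. Theorem 3.1 shows that, for Gaussian $B$, any fixed improvement of (1.3) requires $N\ge cn/\log n$. Theorem 4.1 shows that $n$ parameters give spectral radius zero for almost every Schur complement, and that $n-1$ parameters never do. We do not know whether the factor $\log n$ can be removed from the first result.

The main new step is Lemma 3.4. For a typical problem, it confines the large transients that $N$ real parameters can exploit to $O(N)$ directions. After these are deflated, a bound on the spectral radius becomes a bound on the error at every step.

Section 2 defines the methods. Section 3 proves the lower bound, Section 4 treats $n$ parameters, and Section 5 gives examples.

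We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The coordinate vectors are $e_i$.

## 2. The SOR-Like Methods with N Parameters

Put $S=B^TA^{-1}B$ and $f=B^TA^{-1}b-q$. Then (1.1) is equivalent to $Sy=f$ and $x=A^{-1}(b-By)$. A *stationary SOR-like method* is an iteration

$$\xi_{k+1}=M\xi_k+G(f-SC\xi_k),\qquad \xi_k\in\mathbb R^\ell,\tag{2.1}$$

with real matrices $M,G,C$. The vector $C\xi_k$ approximates $y$, and the iteration matrix is

$$H=M-GSC.$$

The method is *consistent* if

$$\text{for every } y\in\mathbb R^n \text{ there is } \xi \text{ with } M\xi=\xi,\quad C\xi=y.\tag{2.2}$$

In that case the solution always corresponds to a fixed point, and $\ell\ge n$.

The method (1.2) is of this form. Substitute $x_k=A^{-1}(b-Bw_k)$ and $\xi_k=(w_k^T,y_k^T)^T$. This gives (2.1) with

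$$M=\begin{pmatrix}(1-\omega)I&\omega I\\0&I\end{pmatrix},\quad G=(\delta+\upsilon)\begin{pmatrix}\gamma Q^{-1}\\Q^{-1}\end{pmatrix},\quad C=\frac{(\upsilon I\ \ \delta I)}{\delta+\upsilon}.$$

The injective map $(w,y)\mapsto(-A^{-1}Bw,y)$ intertwines $H$ with the iteration matrix of (1.2). A lower bound for $\rho(H)$ therefore applies to (1.2). It also applies to GSOR, which is the case $\gamma=0$, $\delta=\tau\omega$, $\upsilon=\tau(1-\omega)$, and to GMPSD, whose iteration matrices are those of (1.2) by [1].

**Definition 2.1.** Let $N\ge1$ and $D\ge n$ be integers. A *family $\mathcal F$ with $N$ parameters and size $D$* consists of methods (2.1) with the following properties.

- The state dimension satisfies $\ell\le D$.
- The entries of $M,G,C$ are real polynomials in $\theta\in\mathbb R^N$ divided by a common polynomial $p_0(\theta)$. All these polynomials have degree at most $D$.
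- Condition (2.2) holds whenever $p_0(\theta)\ne0$.

A parameter $\theta$ is *admissible* if $p_0(\theta)\ne0$ and

$$\|M\|_F^2+\|G\|_F^2+\|C\|_F^2<e^{2D}.$$

The *optimal convergence factor* of the family is

$$\rho_{\mathcal F}(S)=\inf\{\rho(H_\theta(S)):\theta\text{ admissible}\}.$$

The polynomials may depend in any way on $A$, $Q$ and the dimensions, but not on $B$. The infimum is taken after $B$ is known, and the best $\theta$ need not depend continuously on $B$. The coefficient matrices need not be symmetric or commute.

The form (2.1) does not cover inexact solves with $A$, or matrix coefficients inserted between $B$ and $B^T$.

## 3. The Convergence Analysis

Fix $0<\rho_0<1$. The *Gaussian problem* has $m=\lceil n/\rho_0^2\rceil$, $A=mI$, $Q=I$, and a matrix $B$ with independent standard normal entries. The extreme eigenvalues of $S=B^TB/m$ tend to $(1\pm\rho_0)^2$ in probability [19]. Hence the GSOR factor (1.3) tends to $\rho_0$.

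**Theorem 3.1.** *Let $0<\rho_1<\rho_0<1$. There are $c>0$ and a sequence $\varepsilon_n\to0$, depending only on $\rho_0$ and $\rho_1$, with the following property. For every family $\mathcal F$ with $N$ parameters and size $D$ such that*

$$N\log D\le cn,\tag{3.1}$$

*the Gaussian problem satisfies $\mathbb P\{\rho_{\mathcal F}(S)<\rho_1\}\le\varepsilon_n$.*

For a prescribed spectral interval, the theorem gives the following worst-case statement.

**Corollary 3.1.** *Let $0<\mu_{\min}<\mu_{\max}$, define $\rho_{opt}$ by (1.3), and let $0<\rho_1<\rho_{opt}$. There is $c>0$ such that, for all large $n$, one can choose $m=O(n)$ and positive multiples $A,Q$ of the identity with the following property. For every family satisfying (3.1), there is $B$ such that the spectrum of $Q^{-1}B^TA^{-1}B$ lies in $[\mu_{\min},\mu_{\max}]$ and $\rho_{\mathcal F}(S)\ge\rho_1$.*

*Proof.* Take $\rho_0\in(\rho_1,\rho_{opt})$. Then $(1+\rho_0)^2/(1-\rho_0)^2<\mu_{\max}/\mu_{\min}$. So we can use the Gaussian problem with $Q$ suitably rescaled. ∎

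The proof of Theorem 3.1 rests on six lemmas. We use two standard facts about real polynomials of degree at most $d$ in $k$ variables.

- **Bézout's inequality** [14]. A system of $k$ such equations has at most $d^k$ solutions with nonsingular Jacobian.
- **The sign pattern bound** [18]. Any $s\ge k$ such polynomials realize at most $(c_0sd/k)^k$ sign vectors in $\{-,0,+\}^s$, where $c_0$ is an absolute constant.

For the rest of this section, $n$ is large and $N\log D\le n$, so that $8N<n$. All constants implied by $O(\cdot)$ depend only on $\rho_0$ and $\rho_1$. Fix $R,R_1$ with

$$1/\rho_0<R<R_1<1/\rho_1.$$

Let $\mathcal G$ be the set of $B$ for which the spectrum of $S$ lies in $((1-\rho_0)^2/2,\,5)$. Then $\mathbb P(\mathcal G)\to1$. Call a pair $(B,\theta)$ *good* if $B\in\mathcal G$, $\theta$ is admissible and $\rho(H)<\rho_1$. Let $\mathcal B$ be the open set of all $B$ that occur in good pairs. We must show that $\mathbb P(\mathcal B)\to0$, uniformly over the families.

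Define

$$X(z)=zC(I-zH)^{-1}G,\qquad K(z)=zC(I-zM)^{-1}G.$$

Note that $K$ does not depend on $B$.

**Lemma 3.1.** *Let $(B,\theta)$ be good and $|z|\le R_1$. Then*

*(i) $X(0)=0$, $X(1)=S^{-1}$ and $\|X(z)\|\le e^{O(D^2)}$;*

*(ii) if $I-zM$ and $X(z)$ are nonsingular, then so is $K(z)$, and $X(z)^{-1}=S+K(z)^{-1}$;*

*(iii) for fixed $\theta$, the derivative of $X$ with respect to $S$ in the direction $E$ is $-XEX$.*

*Proof.* For $\xi,y$ as in (2.2) we have $(I-H)\xi=GSy$. Hence $y=X(1)Sy$ for all $y$. Next, $\|H\|\le6e^{2D}$ and $|\det(I-zH)|\ge(1-R_1\rho_1)^\ell$. The norm bound follows from

$$\|(I-zH)^{-1}\|\le\frac{\|I-zH\|^{\ell-1}}{|\det(I-zH)|}.$$

The resolvent identity gives $X=K(I-SX)$, which proves (ii). Differentiating the resolvent proves (iii). ∎

For a matrix or vector power series $\Psi(z)=\sum\Psi_kz^k$, put $|\Psi|_R=\sum\|\Psi_k\|R^k$. This norm is submultiplicative. Put $T=D^3$ and, for an angle $\varphi$,

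$$z_t=Re^{i(\varphi+2\pi t/T)},\qquad t=1,\dots,T.$$

**Lemma 3.2.** *If $\Psi$ is holomorphic and bounded by $e^{O(D^2)}$ on $|z|\le R_1$, then*

$$|\Psi|_R\le T\max_t\|\Psi(z_t)\|+1/20.$$

*Proof.* By Cauchy's estimate,

$$\sum_{k\ge T}\|\Psi_k\|R^k\le e^{O(D^2)}(R/R_1)^T\le1/40.$$

For $0\le k<T$,

$$\frac1T\sum_t\Psi(z_t)(z_t/R)^{-k}=\Psi_kR^k+\sum_{j\ge1}\Psi_{k+jT}R^{k+jT}e^{ijT\varphi}.$$

Take norms and sum over $k$. ∎

Next we replace an arbitrary choice of good parameters by an algebraic one, using the critical point method [14]. Let $\Delta_j(z)$ be the leading principal minor of $X(z)$ of order $j$, with $\Delta_0=1$.

**Lemma 3.3.** *There are an angle $\varphi$ and a polynomial map $g(B,\theta)\in\mathbb R^N$ of degree $D^{O(1)}$ with the following property. Let $\mathcal Z$ be the set of good pairs such that*

$$g=0,\qquad\det\partial_\theta g\ne0,\tag{3.2}$$

$$\det(I-z_tM)\ne0,\qquad\big|\log|\Delta_j(z_t)|\big|<D^8\quad\text{for all }j,t.\tag{3.3}$$

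*Then the set of $B$ occurring in $\mathcal Z$ has probability at least $\mathbb P(\mathcal B)/2$.*

*Proof.* The function

$$\Phi=p_0^{4\ell^2+3}\det(\rho_1^2I-H\otimes H)\,\big(e^{2D}-\|M\|_F^2-\|G\|_F^2-\|C\|_F^2\big)$$

is a polynomial in $(B,\theta)$ of degree $D^{O(1)}$, and it is divisible by $p_0$.

Fix $B\in\mathcal B$, and let $\Theta_B$ be the nonempty open set of $\theta$ for which $(B,\theta)$ is good. Then $\Phi\ne0$ on $\Theta_B$. At a boundary point of $\Theta_B$, either $p_0=0$, or the last factor vanishes, or $H$ has an eigenvalue $\lambda$ with $\lambda\bar\lambda=\rho_1^2$. In each case $\Phi=0$.

Hence, for any $a\in\mathbb R^N$, the function $\Phi^2e^{-\|\theta-a\|^2}$ attains a maximum in $\Theta_B$. At that point

$$g:=\nabla_\theta\Phi-(\theta-a)\Phi=0.$$

This zero is nonsingular if $a$ is a regular value of $\theta\mapsto\theta-\nabla_\theta\Phi/\Phi$ on $\Theta_B$. By the theorems of Sard and Fubini, one $a$ has this property for almost every $B\in\mathcal B$. Fix such an $a$.

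For a good pair, Lemma 3.1 gives $\log|\Delta_j|\le O(D^3)$ on $|z|=R$, and $\Delta_j(1)\ge5^{-j}$. The function $\log|\Delta_j|$ is subharmonic, and the Poisson kernel of the point $1$ in $|z|<R$ lies between two positive constants. So the mean of $\big|\log|\Delta_j|\big|$ over $|z|=R$ is $O(D^3)$.

The mean over $\varphi$ of $\sum_{j,t}\big|\log|\Delta_j(z_t)|\big|$ is therefore $O(D^7)$. The first condition in (3.3) excludes only finitely many angles. Thus each good pair satisfies (3.3) for at least half of all angles. Fubini's theorem gives the required $\varphi$. ∎

**Lemma 3.4.** *There is a set $\mathcal B'$ with $\mathbb P(\mathcal B')\ge\mathbb P(\mathcal B)/2-1/n$ and the following property. For each $B\in\mathcal B'$ there are $\theta$ with $(B,\theta)\in\mathcal Z$ and $U\in\mathbb R^{n\times8N}$ with orthonormal columns such that, with $\Pi=I-UU^T$,*

$$\|\Pi X(z_t)\Pi\|\le D^{O(1)},\qquad\det\big(U^TX(z_t)^{-1}U\big)\ne0\qquad\text{for all }t.\tag{3.4}$$

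*Proof.* We write $X$ as a sum of rank-one gradients, and then show that only $O(N)$ independent gradients can be large.

*Step 1: the gradients.* Let $\psi_{jt}=\Delta_j(z_t)/\Delta_{j-1}(z_t)$. Write $X=X(z_t)$ and $[j]=\{1,\dots,j\}$, and put

$$X^{(j)}=X_{[n],[j]}\,X_{[j],[j]}^{-1}\,X_{[j],[n]},\qquad X^{(0)}=0.$$

The matrix $X-X^{(j)}$ is the remainder after $j$ steps of Gaussian elimination. Hence $Y_{jt}=X^{(j)}-X^{(j-1)}$ has rank one, and

$$X(z_t)=\sum_{j=1}^nY_{jt}.\tag{3.5}$$

By Lemma 3.1(iii), for fixed $\theta$ the derivative of $\log\Delta_j$ in the direction $E$ is $-\operatorname{tr}(X^{(j)}E)$. So the derivative of $\log\psi_{jt}$ is $-\operatorname{tr}(Y_{jt}E)$.

Let $h$ be the vector of the $2nT$ functions

$$\log|\psi_{jt}|\in(-2D^8,2D^8),\qquad\arg\psi_{jt}\in\mathbb R/\pi\mathbb Z.$$

Let $\mathcal J_0=\partial_Bh$, with $\theta$ fixed, and put $Y^s=(Y+Y^T)/2$. Viewed as $m\times n$ matrices, the rows of $\mathcal J_0$ are

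$$-\tfrac2mB\operatorname{Re}Y^s_{jt},\qquad-\tfrac2mB\operatorname{Im}Y^s_{jt}.\tag{3.6}$$

*Step 2: the singular values.* By (3.2), $\theta$ is locally a smooth function of $B$ on $\mathcal Z$. The total Jacobian of $h$ is

$$\mathcal J=\mathcal J_0+\partial_\theta h\,\frac{d\theta}{dB}.$$

Choose a set $\alpha$ of $N$ components of $h$ and a set $\beta$ of $N$ entries of $B$. Fix the other entries of $B$.

Each $\psi_{jt}$ is a quotient $P_1/P_2$ of complex polynomials in $(B,\theta)$, of degree $D^{O(1)}$, that do not vanish on $\mathcal Z$. Prescribing the value $\tau$ for a component of $h$ amounts to one of the equations

$$|P_1|^2-e^{2\tau}|P_2|^2=0,\qquad\operatorname{Im}(e^{-i\tau}P_1\overline{P_2})=0.$$

At a solution, the differential of the left side is a nonzero multiple of the differential of that component.

Together with $g=0$, a prescribed value of $h_\alpha$ thus gives $2N$ polynomial equations in the $2N$ unknowns $(B_\beta,\theta)$. A solution in $\mathcal Z$ with $\det\mathcal J_{\alpha\beta}\ne0$ is nonsingular. By Bézout's inequality there are at most $D^{O(N)}$ such solutions. The range of $h_\alpha$ has volume at most $(4D^8)^N$. The area formula, used as in [15], now gives

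$$\int\sum_{\theta:(B,\theta)\in\mathcal Z}|\det\mathcal J_{\alpha\beta}|\,dB_\beta\le D^{O(N)}.$$

The Gaussian density of $B_\beta$ is at most one, and there are $D^{O(N)}$ pairs $(\alpha,\beta)$. Also,

$$\sigma_N(\mathcal J)^N\le\sigma_1(\mathcal J)\cdots\sigma_N(\mathcal J)\le\sum_{\alpha,\beta}|\det\mathcal J_{\alpha\beta}|.$$

Hence $\mathbb E\sum_\theta\sigma_N(\mathcal J)^N\le D^{c_1N}$ for a constant $c_1$. By Markov's inequality, outside a set of $B$ of probability at most $D^{-N}\le1/n$, every point of $\mathcal Z$ has $\sigma_N(\mathcal J)\le D^{c_1+1}$.

Remove this set from the projection of $\mathcal Z$ to obtain $\mathcal B'$. For $B\in\mathcal B'$, choose any $\theta$ with $(B,\theta)\in\mathcal Z$. Since $\mathcal J-\mathcal J_0$ has rank at most $N$,

$$\sigma_{2N+1}(\mathcal J_0)\le D^{O(1)}.\tag{3.7}$$

*Step 3: the subspace.* Put $k=2N$. If $\mathcal J_0$ has rank less than $k$, select rows forming a basis of its row space. Otherwise select $k$ rows of maximal volume $v$, as in [16].

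In the second case, add any other row, at distance $d$ from the span of the selected rows. Let $s_1\ge\dots\ge s_{k+1}$ be the singular values of these $k+1$ rows. Then $vd=s_1\cdots s_{k+1}$. The Cauchy–Binet formula and the maximality of $v$ give $(s_1\cdots s_k)^2\le(k+1)v^2$. So $d\le\sqrt{k+1}\,\sigma_{k+1}(\mathcal J_0)$. In both cases, by (3.7), every row lies within $D^{O(1)}$ of the span of the selected rows.

For $B\in\mathcal G$, the map $Y\mapsto\frac2mBY$ has a left inverse of norm $O(\sqrt m)$. By (3.6), each of the matrices $\operatorname{Re}Y^s_{jt}$ and $\operatorname{Im}Y^s_{jt}$ lies within $D^{O(1)}$ of the span of the selected ones.

Each selected row comes from a rank-one matrix $Y_{jt}=uw^T$. Choose $U$ so that its range contains the real and imaginary parts of all these $u$ and $w$. There are at most $8N$ such vectors. The map $Y\mapsto\Pi Y\Pi$ annihilates the selected matrices. Hence $\|\Pi Y^s_{jt}\Pi\|_F\le D^{O(1)}$ for all $j,t$.

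For any complex vectors $u,w$,

$$\|uw^T+wu^T\|_F^2=2\|u\|^2\|w\|^2+2|u^*w|^2\ge2\|uw^T\|_F^2.$$

Since $\Pi Y_{jt}\Pi$ has rank at most one, it too is bounded by $D^{O(1)}$. Now (3.5) gives the first part of (3.4).

Finally, $\det(U^TX(z_t)^{-1}U)$ is a polynomial in $U$. When $U$ consists of the last $8N$ coordinate vectors, it equals $\Delta_{n-8N}(z_t)/\Delta_n(z_t)\ne0$ by Jacobi's identity. An arbitrarily small perturbation of $U$, followed by orthonormalization, gives the second part of (3.4) and preserves the first. ∎

We now deflate the range of $U$, using the form of the balancing preconditioner [17].

**Lemma 3.5.** *The set $\mathcal B'$ can be divided into $D^{O(nN)}$ classes with the following property. Each class has a positive definite matrix $S'$ and a matrix power series $X'$ with real coefficients, $|X'|_R<\infty$, $X'(0)=0$ and $X'(1)=S'^{-1}$. For every $B$ in the class, $I+X'(z)(S-S')$ is nonsingular on $|z|\le R$, and*

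$$\big|(I+X'(S-S'))^{-1}X'\big|_R\le D^{O(1)}.\tag{3.8}$$

*Proof.* For $B\in\mathcal B'$, take $\theta$ and $U$ from Lemma 3.4. Put

$$V=SU,\qquad J=I-U(U^TV)^{-1}V^T,\qquad\hat X(z)=zU(U^TV)^{-1}U^T+JX(z)J^T.$$

We have $JU=0$, $V^TJ=0$ and $JS^{-1}J^T=S^{-1}-U(U^TV)^{-1}U^T$. Hence $\hat X(0)=0$ and $\hat X(1)=S^{-1}$. Moreover, $J=J\Pi$ and $\|J\|=O(1)$. Lemmas 3.1, 3.2 and 3.4 give

$$|\hat X|_R\le D^{O(1)},\qquad\|\hat X(z)\|\le e^{O(D^2)}\quad(|z|\le R_1).\tag{3.9}$$

Let $L_t=K(z_t)^{-1}$. We claim that $\hat X(z_t)^{-1}=S+\hat L_t$, where

$$\hat L_t=L_t+z_t^{-1}V(U^TV)^{-1}V^T-(V+L_tU)(U^TV+U^TL_tU)^{-1}(V^T+U^TL_t).$$

To see this, put $F=S+L_t=X(z_t)^{-1}$ and $F_U=F-FU(U^TFU)^{-1}U^TF$. Then

$$S+\hat L_t=F_U+z_t^{-1}V(U^TV)^{-1}V^T.$$

Since $F_UU=0$, $F_UJ=F_U$ and $F_UX(z_t)J^T=J^T$, we get

$$(S+\hat L_t)\hat X(z_t)=J^T+V(U^TV)^{-1}U^T=I.$$

The matrix $\hat L_t$ depends only on $(\theta,U,V)$, that is, on at most $17nN$ real variables. Let $\Gamma_t$ be the orthogonal projector onto its graph $\{(u,\hat L_tu):u\in\mathbb C^n\}$. The real and imaginary parts of the entries of $\Gamma_t$ lie in $[-1,1]$. They are rational functions of $(\theta,U,V)$ of degree $D^{O(1)}$.

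Round all these numbers down to multiples of $\eta=D^{-c_2}$, where the constant $c_2$ is chosen below. Put two matrices $B$ in the same class if all their rounded values agree. The rounded values are determined by the signs of $D^{O(1)}$ polynomials of degree $D^{O(1)}$. By the sign pattern bound, there are $D^{O(nN)}$ classes.

Fix one member of each class, and denote its $S,\hat X,\Gamma_t$ by $S',X',\Gamma_t'$. For any member of that class, put $E=S-S'$ and

$$\Psi=(I+X'E)\hat X-X'=\begin{pmatrix}I-X'S'&-X'\end{pmatrix}\begin{pmatrix}\hat X\\I-S\hat X\end{pmatrix}.$$

At $z_t$, the first factor annihilates the range of $\Gamma'_t$, and the columns of the second lie in the range of $\Gamma_t$. So $\Gamma_t-\Gamma_t'$ can be inserted between the two factors without changing the product. By (3.9), $\|\Psi(z_t)\|\le D^{O(1)}\eta$, with an exponent independent of $c_2$.

For large $c_2$, Lemma 3.2 gives $|\Psi|_R\le1/10$. Now $\|E\|\le5$ and

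$$(I+X'E)(I-\hat XE)=I-\Psi E.$$

The Neumann series gives $|(I-\Psi E)^{-1}|_R\le2$. Together with (3.9), this proves the lemma. ∎

The last lemma shows that each class has very small probability. The conditioning argument is that of Braverman, Hazan, Simchowitz and Woodworth [10]; see [20] for rectangular $B$. We combine it with a negative moment estimate.

**Lemma 3.6.** *Consider the Gaussian problem. Let $v_1,\dots,v_k$ be vectors such that each $v_j$ is a fixed measurable function of $Sv_1,\dots,Sv_{j-1}$. Put*

$$\mathcal E_k=\min\{(S^{-1}e_1-v)^TS(S^{-1}e_1-v):v\in\operatorname{span}(v_1,\dots,v_k)\}.$$

*If $s\ge1$ is an integer and $k+2s+2<n$, then*

$$\mathbb E\,\mathcal E_k^{-s}\le\Big(\frac{m+2s}{n-k-2s-2}\Big)^{sk}.$$

*Proof.* We may assume that the $v_j$ are orthonormal, replacing a dependent vector by a new direction. Eliminate the directions $v_1,\dots,v_j$ from the system $(B^TB)u=e_1$. Let $W_j$ be the Schur complement and $r_j$ the reduced right-hand side. Then $\mathcal E_k=m\,r_k^TW_k^{-1}r_k$.

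Given the first $j$ products, $r_j$ is known, and $W_j$ is a Wishart matrix of order $n-j$ with $m-j$ degrees of freedom. This follows by induction. In an orthonormal basis starting with $v_{j+1}$, rotation invariance and Bartlett's decomposition give

$$W_j=\begin{pmatrix}\chi&\sqrt\chi\,\zeta^T\\\sqrt\chi\,\zeta&\zeta\zeta^T+W_{j+1}\end{pmatrix}.$$

Here $\chi$ is chi-squared with $m-j$ degrees of freedom, and $\zeta$ is standard normal in dimension $p=n-j-1$. The variables $\chi,\zeta,W_{j+1}$ are independent, and the next product reveals only $\chi$ and $\zeta$. If $r_j=(a,r^T)^T$, then $r_{j+1}=r-\sigma\zeta$ with $\sigma=a/\sqrt\chi$.

We use $\Gamma(s)x^{-s}=\int_0^\infty t^{s-1}e^{-tx}dt$ and

$$\mathbb E_\zeta\, e^{-t\|r-\sigma\zeta\|^2}=(1+2\sigma^2t)^{-p/2}\exp\Big(-\frac{t\|r\|^2}{1+2\sigma^2t}\Big).$$

The substitution $\tau=t/(1+2\sigma^2t)$ and the inequality $1-x\le e^{-x}$ give

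$$\begin{aligned}\mathbb E_\zeta\|r-\sigma\zeta\|^{-2s}&=\frac1{\Gamma(s)}\int_0^\infty\tau^{s-1}(1-2\sigma^2\tau)_+^{p/2-s-1}e^{-\tau\|r\|^2}d\tau\\&\le\Big(\|r\|^2+a^2\,\frac{p-2s-2}\chi\Big)^{-s}.\end{aligned}$$

Put $\lambda=a^2/\|r_j\|^2$. By the convexity of $x^{-s}$, the last expression is at most

$$\|r_j\|^{-2s}\Big[1-\lambda+\lambda\Big(\frac\chi{p-2s-2}\Big)^s\Big].$$

We have $\mathbb E\chi^s\le(m+2s)^s$ and $p\ge n-k$. So each step multiplies $\mathbb E\|r_j\|^{-2s}$ by at most $((m+2s)/(n-k-2s-2))^s$.

Finally, $r_k^TW_k^{-1}r_k=\|r_k\|^2/\chi'$, where $\chi'$ is an independent chi-squared variable with $m-n+1$ degrees of freedom. Since $\mathbb E\chi'^s\le m^s$ and $\|r_0\|=1$, the lemma follows. ∎

**Proof of Theorem 3.1.** Fix a class from Lemma 3.5. For $B$ in this class, put

$$v(z)=\sum_{j\ge1}v_jz^j=(I+X'(z)(S-S'))^{-1}X'(z)e_1.$$

Since $X'(0)=0$, the coefficients satisfy

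$$v_j=X'_je_1-\sum_{i=1}^{j-1}X'_{j-i}(S-S')v_i.$$

This recurrence defines $v_j$ for every $B$, as a function of $Sv_1,\dots,Sv_{j-1}$ that depends only on the class. So Lemma 3.6 applies to it.

For $B$ in the class, $X'(1)=S'^{-1}$ gives $v(1)=S^{-1}e_1$. By (3.8),

$$\mathcal E_k\le5\Big\|\sum_{j>k}v_j\Big\|^2\le D^{O(1)}R^{-2k}.\tag{3.10}$$

Take $k=s=\lfloor\epsilon n\rfloor$. Since $m/n\to\rho_0^{-2}<R^2$, we can fix $\epsilon>0$ so small that, for large $n$,

$$\frac{m+2s}{R^2(n-k-2s-2)}\le e^{-\epsilon}.$$

By Lemma 3.6 and Markov's inequality, the event (3.10) has probability at most $D^{O(n)}e^{-\epsilon^3n^2/2}$. Summing over the classes gives

$$\mathbb P(\mathcal B')\le\exp\big(O(nN\log D)-\epsilon^3n^2/2\big).$$

If $c$ in (3.1) is small enough, this is at most $e^{-\epsilon^3n^2/4}$. By Lemma 3.4,

$$\mathbb P\{\rho_{\mathcal F}(S)<\rho_1\}\le1-\mathbb P(\mathcal G)+2/n+2e^{-\epsilon^3n^2/4}.$$

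The right side tends to zero and does not depend on the family. ∎

## 4. The Optimal Convergence Factor with n Parameters

We now find the exact number of parameters at which spectral radius zero becomes attainable. Sufficiency comes from classical pole placement.

**Lemma 4.1** (Ackermann's formula [21]). *Let $W\in\mathbb R^{n\times n}$, and suppose that $\mathcal K=(e_1,We_1,\dots,W^{n-1}e_1)$ is nonsingular. Then $W-e_1e_n^T\mathcal K^{-1}W^n$ is nilpotent.*

**Theorem 4.1.**

*(i) Let $\mathcal F$ be a family with $N$ parameters, of any size. Suppose that, for every $S$ in a set of positive definite matrices of positive Lebesgue measure, some $\theta$ with $p_0(\theta)\ne0$ gives $\rho(H_\theta(S))=0$. Then $N\ge n$.*

*(ii) The family with $n$ parameters*

$$y_{k+1}=y_k+(I+e_1\theta^T)(f-Sy_k)\tag{4.1}$$

*attains spectral radius zero for almost every positive definite $S$. For the Gaussian problem, the required $\theta$ is admissible for $D=n^3$ with probability tending to one.*

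The method (4.1) is (1.2) with $\omega=\delta=\gamma=1$, $\upsilon=0$ and a nonsymmetric $Q$. By part (ii), the range of $N$ in Theorem 3.1 is optimal up to the logarithm.

*Proof.* (i) The set of pairs $(S,\theta)$ with nilpotent $H_\theta(S)$ is semialgebraic. Its projection has positive measure, so it has an interior point. A semialgebraic projection has a semialgebraic section, and a semialgebraic map is smooth outside a set of smaller dimension [14]. There are finitely many nilpotent Jordan types. Hence, on some nonempty open set of $S$, there is a smooth map $\theta(S)$ for which $H_{\theta(S)}(S)$ is nilpotent of constant Jordan type.

Fix $S$ in this set. The map $S\mapsto H_{\theta(S)}(S)$ takes values in one similarity orbit. Its derivatives therefore have the form $\Xi H-H\Xi$. For a symmetric $E$ in the kernel of $d\theta$, the derivative is $-GEC$. Thus

$$\operatorname{tr}(CZGE)=0\qquad\text{whenever }ZH=HZ\text{ and }d\theta(E)=0.$$

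The kernel of $d\theta$ has codimension at most $N$. It follows that the quadratic forms

$$u\mapsto u^TCZGu,\qquad ZH=HZ,\tag{4.2}$$

span a space of dimension at most $N$.

Choose a real Jordan basis of $H$. Consider one chain $w_1,\dots,w_p$, with $Hw_1=0$ and $Hw_i=w_{i-1}$ for $i>1$. Let $w_i^*$ be the corresponding rows of the dual basis. The matrices

$$Z_j=\sum_{i=1}^jw_iw^*_{p-j+i},\qquad j=1,\dots,p,$$

commute with $H$, because $Z_j$ is $H^{p-j}$ times the projector onto this block. Define real linear forms $a_i(u)=u^TCw_i$ and $b_i(u)=w^*_{p+1-i}Gu$. Then

$$u^TCZ_jGu=\sum_{i=1}^ja_i(u)\,b_{j+1-i}(u).$$

These $p$ quadratic forms vanish at $u\in\mathbb C^n$ exactly when

$$\Big(\sum_ia_i(u)t^{i-1}\Big)\Big(\sum_ib_i(u)t^{i-1}\Big)\equiv0\pmod{t^p}.$$

This holds exactly when, for some $0\le i\le p$,

$$a_1(u)=\dots=a_i(u)=0,\qquad b_1(u)=\dots=b_{p-i}(u)=0.$$

Let $\mathcal V\subset\mathbb C^n$ be the common zero set of these forms over all chains. We have shown that $\mathcal V$ is a finite union of subspaces, each defined by real linear equations.

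Suppose that $N<n$. By (4.2), $\mathcal V$ is the zero set of at most $N$ homogeneous polynomials, so it contains a nonzero complex vector. One of its subspaces is then nonzero, and hence contains a nonzero real vector $u$.

The sum of all $Z_j$ over all chains is $\sum_{k\ge0}H^k=(I-H)^{-1}$. As in Lemma 3.1, consistency gives $C(I-H)^{-1}G=S^{-1}$. Therefore $u^TS^{-1}u=0$, which contradicts positive definiteness.

(ii) The iteration matrix of (4.1) is $W-e_1(S\theta)^T$ with $W=I-S$. The determinant of $\mathcal K$ is a polynomial in $S$. It is nonzero for every irreducible tridiagonal $S$, and hence for almost every $S$. By Lemma 4.1 we may take

$$\theta^T=e_n^T\mathcal K^{-1}W^nS^{-1}.$$

Reduce $S$ to tridiagonal form by an orthogonal transformation fixing $e_1$. If $\beta_j$ are the moduli of the off-diagonal entries, then $|\det\mathcal K|=\prod_{j<n}\beta_j^{n-j}$.

For the Gaussian problem, each $m\beta_j$ is a product of two chi variables [19]. With probability $1-O(1/n)$, all these variables exceed $n^{-2}$. Then $|\det\mathcal K|\ge e^{-O(n^2\log n)}$. On $\mathcal G$ we also have $\|\mathcal K\|\le e^{O(n)}$. Thus $\|\theta\|\le e^{O(n^2\log n)}$, and $\theta$ is admissible for $D=n^3$ when $n$ is large. ∎

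## 5. Examples

The first example applies Theorem 3.1. The other two show the role of its assumptions.

**Example 5.1.** Let $Q_1,\dots,Q_r$ be nonsingular matrices chosen independently of $B$. They may be indefinite or nonsymmetric. Consider

$$y_{k+1}=y_k+\sum_{i=1}^{p-1}\alpha_i(y_{k-i}-y_k)+\sum_{i=0}^{p-1}\sum_{j=1}^r\beta_{ij}Q_j^{-1}(f-Sy_{k-i}).$$

When the old iterates and residuals are stored, this is a family of degree one with $N<p(r+1)$ and $\ell\le2pn$. Suppose that $pr=o(n/\log n)$, and allow coefficient norms up to $\exp(n^{O(1)})$. On the Gaussian problem, with probability tending to one, no choice of the $\alpha_i$ and $\beta_{ij}$ improves on GSOR by a fixed amount.

**Example 5.2.** For diagonal $S$, a single parameter gives spectral radius zero. Let $n\ge2$, and choose real polynomials $a,d$ with

$$(1-z)^nd(z)+z^na(z)=1.$$

Then $d(0)=1$. At each step, for $i<n$, add the $i$-th component of the residual to the $(i+1)$-st component of $y$. Pass the last component of the residual through the recursive filter $\theta a(z)/d(z)$, in companion form, and add the output to the first component of $y$.

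This is a consistent method (2.1). Its $K(z)$ is a weighted cyclic permutation matrix, so for diagonal $S$,

$$\det(I-zH)=\det(I-zM)\det(I+K(z)S)=(1-z)^nd(z)+(-1)^{n-1}\theta z^na(z)\det S.$$

For $\theta=(-1)^{n-1}/\det S$ this equals one, and $H$ is nilpotent. Hence neither lower bound can be obtained from diagonal test problems, or by counting one condition for each eigenvalue. The example also shows that the bounds can fail on special classes of $B$.

**Example 5.3.** Some limit on the number of products per step is necessary. Each monomial in the entries of $S$, multiplied by $e_ie_j^T$, is a product of copies of $S$ and fixed rank-one matrices. So $\operatorname{adj}(S)$ can be applied to a vector with finitely many products by $S$. The one-parameter iteration

$$y_{k+1}=y_k+\theta\operatorname{adj}(S)(f-Sy_k)$$

is then exact for every positive definite $S$ when $\theta=1/\det S$. Our theorems do not cover two or more products per step.
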